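# Probability Matching and Marginal Constancy Do Not Imply the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Yellott's class of marginally constant two-operator models for binary prediction. Near every linear model there are smooth nonlinear members of this class that obey the probability matching law exactly under all simple contingent schedules. From prescribed initial values they also have exactly the linear model's mean learning curves. The same construction applies to schedules that depend on any fixed number of earlier trials. More generally, we define the entropy of a family of schedules. Among families on which matching forces linearity near the learning rate θ, the infimum of the entropy is min{log 2, −log(1−θ)}. In contrast, a single four-trial statistic under a single non-contingent outcome schedule detects every asymptotically visible departure from linearity, provided the learning rate stays within an explicit distance of θ.

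## CHAPTER 1

## INTRODUCTION

This paper asks how much two laws of probability learning, probability matching and marginal constancy, reveal about the learner. The present chapter sets up the question and states the answers. Chapter 2 constructs nonlinear models that obey both laws, and Chapter 3 shows how rich a family of schedules must be to exclude them. Chapter 4 gives a sequential statistic that detects them. Appendices A and B prove two supplementary results.

We work in the binary prediction situation of Yellott (1965). On trial $n$ the subject makes a response $A_n\in\{0,1\}$ and then sees an outcome $O_n\in\{0,1\}$. Let $H_n$ be the history of the first $n$ trials. A *schedule* specifies $P(O_n=1\mid H_{n-1},A_n)$ for every $n$.

A schedule is *simple contingent* if, whatever the history, the outcome agrees with response 1 with probability $\pi_1$ and with response 0 with probability $\pi_2$. The case $\pi_1=1-\pi_2=\pi$ is a *non-contingent outcome* (NCO) schedule. The case $\pi_1=\pi_2=\delta$ is a *non-contingent success* schedule.

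### Marginally Constant Models

Let $p_n=P(A_n=1\mid H_{n-1})$. Marginal constancy is the prediction that $P(A_n=1)$ does not change over trials when $\delta=1$. Among symmetric models with experimenter-controlled events, it singles out those of the form

$$p_{n+1}=f_{O_n}(p_n),\qquad f_o(p)=p+w(p)(o-p)\tag{1.1}$$

with $w(p)=w(1-p)$ (Yellott, 1965, eq. 3.33). Throughout, a *model* is a process of this form in which $w$ is continuous, $0<w<1$, and $f_1$ is non-decreasing. The case $w\equiv\theta$ is the linear model of Bush and Mosteller (1955).

For a binary word $y=y_1\cdots y_k$, write $|y|=k$ and $f_y=f_{y_k}\circ\cdots\circ f_{y_1}$. Let $K_w$ be the closure of the set of all points $f_y(0)$. For $w\equiv\theta$ this set, $K_\theta$, is $[0,1]$ if $\theta\le\frac12$ and a Cantor set if $\theta>\frac12$. Changing $w$ only in the gaps of that Cantor set should not count as changing the model, so we adopt the following convention.

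**Definition.** A model is *linear* if $w$ is constant on $K_w$, and *nonlinear* otherwise.

**Definition.** A model *matches* under a schedule if, for every initial value $p_1$,

$$\frac1N\sum_{n=1}^N(A_n-O_n)\to0\quad\text{almost surely.}\tag{1.2}$$

For simple contingent schedules with $\pi_1+\pi_2<2$, the matching law is usually written

$$\lim_{n\to\infty}P(A_n=1)=\frac{1-\pi_2}{2-\pi_1-\pi_2}.\tag{1.3}$$

The linear model satisfies both (1.2) and (1.3). The question is whether any other model does.

### Families of Schedules

Fix a schedule and a history $H_t$, with $t\ge0$. Their *$n$-trial table* is the function

$$T(a,o)=\prod_{j=1}^{n}P(O_{t+j}=o_j\mid H_t,a_1,o_1,\dots,a_{j-1},o_{j-1},a_j),\qquad a,o\in\{0,1\}^n .$$

It records what the experimenter will do on the next $n$ trials. It does not depend on the subject's learning rule.

**Definition.** For a family $\mathcal F$ of schedules, let $d_n$ be the dimension of the linear span of all its $n$-trial tables. The *entropy* of $\mathcal F$ is

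$$h(\mathcal F)=\liminf_{n\to\infty}\frac1n\log d_n .$$

If $\mathcal F$ consists of fixed outcome sequences, $d_n$ is the number of distinct blocks of length $n$ that occur in them.

The standard families have entropy zero. Consider all schedules with at most $r+1$ consecutive phases, where within each phase the outcome probability is a fixed function of the current response and the previous $k$ trials. (Missing initial trials are filled with zeros.) A table is determined by the $k$ preceding trials, the positions of the phase changes, and $M=(r+1)2^{2k+1}$ probabilities. It is a polynomial of degree at most $n$ in those probabilities, so

$$d_n\le4^k(n+1)^{r+M}.$$

The simple contingent schedules are the case $k=r=0$.

**Definition.** A family $\mathcal F$ *certifies linearity near* $\theta$ if there is an $\varepsilon>0$ with the following property: every model that matches under all schedules in $\mathcal F$, has $\sup|w-\theta|<\varepsilon$, and has $w$ Lipschitz with constant less than $\varepsilon$, is linear.

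### Statement of Results

For $0<\theta<1$ put

$$\rho=1-\theta,\qquad h^*(\theta)=\min\{\log2,\ \log(1/\rho)\}.$$

**Theorem 1.** *Suppose $h(\mathcal F)<h^*(\theta)$. Fix an integer $J\ge1$ and a finite set $I\subset[0,1]$. There are an integer $m$ and a $C^\infty$ function $v$ such that, for all sufficiently small $\varepsilon>0$, the function $w=\theta+\varepsilon v$ defines a nonlinear model with the following properties under every schedule in $\mathcal F$.*

*(a) The model matches.*

*(b) Let $C$ be an event of positive probability determined by at most $J$ of the trials before trial $n$. If $p_1\in I$, or if $n>m$, then*

$$P(A_{n+1}=1\mid C)=(1-\theta)P(A_n=1\mid C)+\theta P(O_n=1\mid C).\tag{1.4}$$

Take $\mathcal F$ to be the simple contingent schedules and $C$ the sure event. Since $P(O_n=1)$ is then an affine function of $P(A_n=1)$, equation (1.4) is the linear model's recursion for the learning curve. Thus a single nonlinear model satisfies (1.3) for all $\pi_1+\pi_2<2$ and all initial values. When $p_1\in I$, its mean learning curves equal those of the linear model on every trial.

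The entropy bound cannot be improved.

**Theorem 2.** *(a) A model that matches under every periodic outcome sequence is linear.*

*(b) For every $h>h^*(\theta)$, some family of periodic outcome sequences with entropy less than $h$ certifies linearity near $\theta$.*

Together the two theorems give

$$\inf\{h(\mathcal F):\mathcal F\text{ certifies linearity near }\theta\}=h^*(\theta).\tag{1.5}$$

### Previous Research

The linear model's mean learning curves were obtained by Estes (1957) and Estes and Suppes (1959), including curves for schedules contingent on earlier trials.

The closest work is that of Norman and Yellott (1966). They proved that a refinement of the matching law, which they called stationary probability matching, characterizes the linear models. They also proved that marginally constant models match approximately. These results do not decide whether the exact law (1.3) forces linearity, and we know of no later work that does. Theorem 1 shows that it does not. Appendix A shows that it does under an additional restriction on the shape of $w$.

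Yellott (1965, 1969) showed that the usual statistics of an NCO experiment cannot separate the $N$-element model from the random trial increment version of the linear model. Appendix B adds our nonlinear models to that list.

Several devices below come from other subjects:

- Counting unknowns against equations on a nearly invariant set is a standard use of Følner (1955) sets.
- Placing a perturbation on a set disjoint from its first few images is the idea of a Rokhlin tower.
- The passage from periodic sequences to a conservation law follows Livšic (1972).
- Chapter 4 uses responses as instrumental variables, as is done in dynamic panel models (Anderson and Hsiao, 1981).

## CHAPTER 2

## NONLINEAR MODELS THAT MATCH EXACTLY

This chapter proves Theorem 1. If $w=\theta+\varepsilon v$, then (1.1) reads

$$p_{n+1}=\rho p_n+\theta O_n+\varepsilon Z_n,\qquad Z_n=v(p_n)(O_n-p_n).\tag{2.1}$$

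We need $Z_n$ to have mean zero under every schedule in $\mathcal F$. This is a nonlinear condition, because the distribution of $p_n$ depends on $v$.

We make it linear by placing $v$ on a set that cannot be revisited within $m$ trials. The $m$ steps leading up to any visit are then exactly those of the linear model. The resulting linear system has a nonzero solution because $m$ steps contract the set of starting values by the factor $\rho^m$, which outweighs the number of conditions at each starting value.

### The Linear Problem

Write $L_o(p)=\rho p+\theta o$, and let $L_y$ denote the corresponding compositions. Fix $m\ge1$. For a real function $T(a,o)$ on $\{0,1\}^{m+1}\times\{0,1\}^{m+1}$, define

$$\mathcal N(T,p,v)=\sum_{a,o}T(a,o)\Big[\prod_{j=1}^{m+1}x_j^{a_j}(1-x_j)^{1-a_j}\Big]\,v(x_{m+1})\,(o_{m+1}-x_{m+1}),\tag{2.2}$$

where $x_1=p$ and $x_{j+1}=L_{o_j}(x_j)$. Let $\bar T$ be obtained from $T$ by interchanging 0 and 1 in all its arguments.

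**Lemma 1.** *Let $W$ be a $d$-dimensional space of such functions, closed under $T\mapsto\bar T$, with $d<2^m$ and $2d\rho^m<1$. Let $I\subset[0,1]$ be finite. Then there is a $C^\infty$ function $v$ with $v(p)=v(1-p)$, vanishing outside a compact set $U\subset(0,1)$, such that:*

*(i) $\mathcal N(T,p,v)=0$ for all $T\in W$ and all $p\in[0,1]$;*

*(ii) $L_y(U)\cap U=\emptyset$ for $1\le|y|\le m$, and $L_y(I)\cap U=\emptyset$ for $0\le|y|\le m$;*

*(iii) $v$ is nonzero at some point of $K_\theta$.*

*Proof.* For $|y|=m$ we have $L_y(p)=\rho^mp+b_y$. Let $B$ be the set of the numbers $b_y$; it contains 0. Let $\mathbb K$ be the field generated by $\theta$ and $I$. It is countable and contains $B$.

*Step 1: choosing the support.* We find a finite set $F\subset\mathbb K$ and a real number $\xi\notin\mathbb K$ for which, with $G=\{\gamma-b:\gamma\in F,\ b\in B\}$, the sets

$$S=(\xi+F)\cap(0,1),\qquad S'=(\xi+G)\cap[0,\rho^m]$$

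satisfy

$$S\subset K_\theta,\qquad |S|>d\,|S'|.\tag{2.3}$$

Suppose first that $\theta\le\frac12$, so that $K_\theta=[0,1]$. The additive group generated by $B$ is isomorphic to $\mathbb Z^r$ for some $r$. Take $F$ to be a cube in this group, so large that $|G|\le2|F|$. Regarding $|S|$ and $|S'|$ as functions of $\xi$, we have

$$\int_{\mathbb R}\big(|S|-d|S'|\big)\,d\xi=|F|-d\rho^m|G|>0 .$$

So (2.3) holds on a set of $\xi$ of positive measure, and hence for some $\xi\notin\mathbb K$.

Suppose next that $\theta>\frac12$. The $2^m$ intervals $L_y([0,1])$ with $|y|=m$ are then disjoint. Since $K_\theta$ is uncountable, we can choose $x\in K_\theta\setminus\mathbb K$. Put $\xi=\rho^mx$ and $F=B$. Then $S$ consists of the $2^m$ points $L_y(x)$, all of which lie in $K_\theta$. If $\xi+b_y-b_{y'}\in[0,\rho^m]$, then $L_y(x)\in L_{y'}([0,1])$, so $y=y'$. Thus $S'=\{\xi\}$, and (2.3) follows from $d<2^m$.

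*Step 2: solving the equations.* Let $T_1,\dots,T_d$ be a basis of $W$. Grouping the terms of (2.2) by the first $m$ outcomes gives

$$\mathcal N(T_i,p,v)=\sum_{|y|=m}c_{i,y}(p)\,v(\rho^mp+b_y),$$

where the $c_{i,y}$ are polynomials that do not depend on $v$.

Introduce an unknown $u_s(z)$ for each $s\in S$. For each $s'\in S'$ and $i\le d$, impose the equation

$$\sum_{y:\ s'+b_y\in S}c_{i,y}\Big(\frac{s'+z}{\rho^m}\Big)\,u_{s'+b_y}(z)=0.\tag{2.4}$$

This is a homogeneous linear system over the field of rational functions of $z$. By (2.3) it has more unknowns than equations, so it has a nonzero solution. After clearing denominators and dividing by a power of $z$, we may assume that the $u_s$ are polynomials and that $u_s(0)\ne0$ for some $s$.

*Step 3: cutting off.* Choose $\eta>0$ smaller than half the least distance between distinct points of $\xi+G$. Take it also smaller than the distance from $[0,\rho^m]$ to each point of $(\xi+G)\setminus S'$. Let $\chi$ be a $C^\infty$ function supported in $(-\eta,\eta)$ with $\chi(0)=1$. Define

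$$v_0(s+z)=\chi(z)\,u_s(z)\qquad(s\in S,\ |z|<\eta),$$

and put $v_0=0$ elsewhere. This is unambiguous because $F\subset G$.

Fix $p\in[0,1]$. If $v_0(\rho^mp+b_y)=0$ for all $y$, then $\mathcal N(T_i,p,v_0)=0$. Otherwise $\rho^mp=s'+z$ for some $s'\in\xi+G$ and $|z|<\eta$. By the choice of $\eta$, the pair $(s',z)$ is unique and $s'\in S'$. The only words that contribute are therefore those with $s'+b_y\in S$. Hence $\mathcal N(T_i,p,v_0)$ is $\chi(z)$ times the left side of (2.4), and again it is zero.

Now put $v_1(p)=v_0(1-p)$. Since $L_{1-o}(1-p)=1-L_o(p)$,

$$\mathcal N(T,p,v_1)=-\mathcal N(\bar T,1-p,v_0)=0\qquad(T\in W).$$

So $v=v_0+v_1$ is symmetric and satisfies (i).

*Step 4: separating the images.* Let $S^*=S\cup(1-S)$. Each point of $S$ lies in $\xi+\mathbb K$, and each point of $1-S$ lies in $-\xi+\mathbb K$. Their images under $L_y$ lie in $\pm\rho^{|y|}\xi+\mathbb K$, while $L_y(I)\subset\mathbb K$.

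The numbers 1 and $\xi$ are linearly independent over $\mathbb K$. It follows that $S$ and $1-S$ are disjoint, that $L_y(S^*)$ misses $S^*$ when $|y|\ge1$, and that $L_y(I)$ always misses $S^*$.

Let $U$ be the closed $\eta$-neighborhood of $S^*$. Only finitely many points and words are involved, so for small enough $\eta$ we have $U\subset(0,1)$, property (ii) holds, and $v_1$ vanishes on $S$. Then $v(s)=u_s(0)$ for $s\in S$, which gives (iii). ∎

### Proof of Theorem 1

Multiply each $(m+1)$-trial table of $\mathcal F$ by each indicator that specifies the response and outcome on $J$ of its trials, not necessarily distinct. Let $W$ be the span of these products and of their images under $T\mapsto\bar T$. Then

$$d=\dim W\le2(4m+4)^J\,d_{m+1}.$$

Since $h(\mathcal F)<h^*(\theta)$, we can choose $m$ with $d<\frac12e^{mh^*(\theta)}$. Both inequalities required by Lemma 1 then hold. Take $v$ and $U$ from that lemma.

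For small $\varepsilon>0$ the function $w=\theta+\varepsilon v$ is symmetric, satisfies $0<w<1$, and makes $f_1$ increasing. So it defines a model.

This model is nonlinear. If $w$ were constant on $K_w$, the constant would be $w(0)=\theta$. Induction on $|y|$ would give $f_y(0)=L_y(0)$ for all $y$, so that $K_w=K_\theta$. This contradicts (iii).

By (2.1), $|f_y(p)-L_y(p)|\le\varepsilon\sup|v|/\theta$ for all $y$ and $p$. As $U$ is compact, (ii) implies that for small $\varepsilon$

$$f_y(U)\cap U=\emptyset\qquad(1\le|y|\le m).\tag{2.5}$$

Follow the two models from a common value $p$ along a word $y$ of length $m$. Their paths agree up to and including the first visit to $U$. If that visit occurs after fewer than $m$ steps, then by (ii) and (2.5) neither path ends in $U$. Consequently, *if either path ends in $U$, the two paths are identical.*

Fix a schedule in $\mathcal F$, a trial $n>m$, and an event $C$ determined by at most $J$ of the trials $1,\dots,n$. Condition on $H_{n-m-1}$. This fixes $p=p_{n-m}$ and a table $T$ for trials $n-m,\dots,n$. It also makes $1_C$ a function of at most $J$ of those trials, so $T1_C\in W$.

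The conditional probability of a continuation $(a,o)$ is $T(a,o)$ times the product of the response probabilities along the path of the nonlinear model. Only paths with $p_n\in U$ contribute to $Z_n$. We have just seen that these are exactly the linear paths that end in $U$. Therefore

$$E(Z_n1_C\mid H_{n-m-1})=\mathcal N(T1_C,p,v)=0.\tag{2.6}$$

If $p_1\in I$, then (ii) also shows that $Z_n=0$ for $n\le m$.

To prove (b), multiply (2.1) by $1_C$ and take expectations. The term containing $Z_n$ vanishes. Since $C$ now concerns only trials before $n$, we may replace $p_n$ by $A_n$ and $p_{n+1}$ by $A_{n+1}$. This gives (1.4).

To prove (a), take $C$ to be the sure event in (2.6). Within each residue class of $n$ modulo $m+1$, the $Z_n$ with $n>m$ are bounded martingale differences. Hence $N^{-1}\sum_{n\le N}Z_n\to0$ almost surely. Summing (2.1) gives

$$\theta\sum_{n=1}^N(O_n-p_n)=p_{N+1}-p_1-\varepsilon\sum_{n=1}^NZ_n=o(N).$$

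The variables $A_n-p_n$ are also bounded martingale differences, and (1.2) follows. ∎

## CHAPTER 3

## SCHEDULES THAT FORCE LINEARITY

We now prove Theorem 2. Fix a model and let $c=\min w>0$. Since $f_0(p)\le(1-c)p$, the series

$$\Phi(p)=\sum_{j\ge0}f_0^j(p)$$

converges uniformly. Its sum is the expected number of responses 1 that a subject starting at $p$ will make if every outcome is 0. The function $\Phi$ is continuous, $\Phi(0)=0$, and the equation

$$\Phi(f_o(p))-\Phi(p)=o-p\tag{3.1}$$

holds for $o=0$ and every $p$. We show that matching gives (3.1) for $o=1$ as well, and that marginal constancy then gives linearity.

**Lemma 2.** *Let $y=y_1\cdots y_k$. Suppose that, for infinitely many $N$, the model matches under the outcome sequence obtained by repeating $y0^N$. Then*

$$\Phi(f_y(0))=\sum_{j=1}^k\big(y_j-f_{y_1\cdots y_{j-1}}(0)\big).\tag{3.2}$$

*Proof.* Let $X_N(p)$ be the sum of $O_n-p_n$ over one period that starts at $p$. As $N\to\infty$, it converges uniformly to the continuous function

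$$X(p)=\sum_{j=1}^k\big(y_j-f_{y_1\cdots y_{j-1}}(p)\big)-\Phi(f_y(p)).$$

Every period after the first starts at a value no larger than $(1-c)^N$. If $X(0)\ne0$, then for large $N$ the sums over these periods all have the same sign and have absolute value at least $|X(0)|/2$. But taking expectations in (1.2) shows that the averages of $O_n-p_n$ tend to zero. So $X(0)=0$. ∎

**Lemma 3.** *Let $D$ be a set of words such that the points $f_y(0)$, $y\in D$, are dense in $K_w$. If (3.2) holds for both $y$ and $y1$ whenever $y\in D$, then the model is linear.*

*Proof.* Subtracting the two instances of (3.2) gives (3.1) for $o=1$ at $p=f_y(0)$. By continuity, (3.1) holds on $K_w$ for both values of $o$.

Start the model at $p\in K_w$ under the schedule $\delta=1$, so that $O_n=A_n$. The process stays in $K_w$. By (1.1) and (3.1), both $p_n$ and $\Phi(p_n)$ are bounded martingales.

As in Yellott (1965), the limit of $p_n$ must be 0 or 1, because $|p_{n+1}-p_n|\ge c\min(p_n,1-p_n)$. It equals 1 with probability $p$. Hence $\Phi(p)=p\,\Phi(1)$ on $K_w$. Substituting this in (3.1) gives $w(p)=1/\Phi(1)$ on $K_w$. ∎

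### Proof of Theorem 2

Part (a) follows from the two lemmas, with $D$ the set of all words. The family of all periodic sequences has entropy $\log2$, so this also proves (b) for $\theta\ge\frac12$.

Let $\theta<\frac12$. Then $(0,1)=L_0((0,1))\cup L_1((0,1))$, so for every $k$ the intervals $L_y((0,1))$ with $|y|=k$ cover $(0,1)$. Adjoin the point 0 to the interval for $0^k$ and the point 1 to the interval for $1^k$. This gives a relatively open cover of $[0,1]$.

Let $Y$ be the set of words in a minimal subcover. It contains $0^k$ and $1^k$. No point lies in three intervals of a minimal cover, so $|Y|\le2\rho^{-k}$.

Let $\mathcal F$ consist of the periodic outcome sequences formed by concatenating blocks from $Y\cup\{10^{k-1}\}$. Then $d_n\le k(|Y|+1)^{n/k+2}$, and

$$h(\mathcal F)\le\frac1k\log(2\rho^{-k}+1).$$

Fix $k$ large enough that this is less than $h$.

Suppose that $\sup|w-\theta|$ and the Lipschitz constant of $w$ are both less than $\varepsilon$. The endpoints of $f_y([0,1])$ are within $\varepsilon/\theta$ of those of $L_y([0,1])$, and $f_0(0)=0$, $f_1(1)=1$. So for small $\varepsilon$ the intervals $f_y([0,1])$, $y\in Y$, still cover $[0,1]$. Each $f_o$ is also a contraction, with constant at most $\rho+2\varepsilon$.

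Iterating the cover shows that the points $f_y(0)$ are dense in $[0,1]$ as $y$ runs over the set $D$ of concatenations of blocks from $Y$. For each $y\in D$, the family $\mathcal F$ contains the repetitions of $y0^N$ for infinitely many $N$, and likewise those of $y10^N$. If the model matches under all schedules in $\mathcal F$, Lemmas 2 and 3 show that it is linear. ∎

## CHAPTER 4

## A FOUR-TRIAL TEST OF LINEARITY

Theorem 1(b) says that the residual $A_{n+1}-\rho A_n-\theta O_n$ of a nonlinear model can be uncorrelated with every event involving at most $J$ earlier trials. We now show that using one *later* response changes the situation.

Fix an NCO schedule with $0<\pi<1$ and a value $\theta\in(0,1)$. Number four consecutive trials 1 to 4, and define

$$R=A_3-\rho A_2-\theta O_2,\qquad Q=\rho^2A_1+\rho\theta O_1+\theta O_2,$$

$$Y_1=\Big[\frac{QO_3}{\pi}+\frac{(1-Q)(1-O_3)}{1-\pi}\Big]A_4-Q,\qquad Y_2=A_4-\rho Q-\theta O_3 .$$

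The statistic is

$$\Lambda=R\,\big[(1+\rho^2)Y_1-\rho^2Y_2\big].\tag{4.1}$$

**Theorem 3.** *Let $p_1$ have a stationary distribution $\mu$ for the model under this schedule. Suppose that*

$$\kappa=(1+\rho)(1+\rho^2)\sup|w-\theta|<\rho.$$

*Then*

$$(\rho-\kappa)\,\pi(1-\pi)\int(w-\theta)^2d\mu\ \le\ E\Lambda\ \le\ (\rho+\kappa)\int(w-\theta)^2d\mu .\tag{4.2}$$

*In particular, $E\Lambda=0$ if and only if $w=\theta$ on the support of $\mu$. That support contains $K_w$.*

The hypothesis holds whenever $\theta\le\frac12$ and $\sup|w-\theta|<\frac14$, because then

$$4\rho-(1+\rho)(1+\rho^2)=(1-\rho)(\rho^2+2\rho-1)\ge0 .$$

It is therefore automatic when both $\theta$ and $w$ are at most $\frac14$.

*Proof.* Put $V=w-\theta$ and

$$e_j=p_{j+1}-\rho p_j-\theta O_j=V(p_j)(O_j-p_j),\qquad \Delta=e_2+\rho e_1 .$$

Given $p_1$ and the outcomes, the responses are independent with means $p_j$. Also, $\Lambda$ is affine in each response separately. We may therefore replace each $A_j$ by $p_j$ when computing $E\Lambda$. This turns $R$ into $e_2$, $Q$ into $q=p_3-\Delta$, and $Y_2$ into $e_3+\rho\Delta$.

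The outcome $O_3$ is independent of everything before it. Averaging over it turns $Y_1$ into

$$qf_1(p_3)+(1-q)f_0(p_3)-q=(1-w(p_3))(p_3-q)=(\rho-V(p_3))\Delta .$$

By stationarity, $\alpha=E(e_j^2)$ and $\beta=E(e_je_{j+1})$ do not depend on $j$. Thus

$$E(RY_1)=\rho(\alpha+\rho\beta)-E\big(V(p_3)e_2\Delta\big),\qquad E(RY_2)=\beta+\rho(\alpha+\rho\beta).$$

In the combination (4.1) the terms in $\beta$ cancel, leaving

$$E\Lambda=\rho\alpha-(1+\rho^2)\,E\big(V(p_3)e_2\Delta\big).$$

The Cauchy–Schwarz inequality gives $E|e_2\Delta|\le(1+\rho)\alpha$. Hence $|E\Lambda-\rho\alpha|\le\kappa\alpha$. Finally,

$$\pi(1-\pi)\le E\big((O_j-p_j)^2\mid p_j\big)\le1,$$

and (4.2) follows.

The support of $\mu$ is closed and is mapped into itself by $f_0$ and $f_1$. Since $f_0^j(p)\to0$, it contains 0, and therefore contains $K_w$. ∎

### Conclusions and Discussion

Marginal constancy and exact probability matching do not characterize the linear model under the simple contingent schedules. They do not do so under any family of schedules with a fixed bound on memory and on the number of phases. The threshold (1.5) measures what such families lack. For $\theta\le\frac12$, the entropy of the family must be at least the rate at which the subject forgets its initial state, and suitably chosen families of slightly larger entropy are enough.

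Theorem 1 concerns what the laws imply exactly. The perturbations it constructs are small and are concentrated on short intervals, and we do not propose them as descriptions of subjects. We have not determined how far from linear an exactly matching model can be, or whether $w$ can be real analytic. Appendix A shows that $w-w(0)$ must change sign.

Theorem 3 gives a quantitative alternative within its stated range: the expectation of one statistic bounds the mean square departure from linearity on both sides.

## APPENDIX A

We show that matching under simple contingent schedules does force linearity for a restricted class of models. The class includes every model with $w$ monotone on $[0,\frac12]$.

**Proposition A.** *Suppose $w(0)$ is the largest or the smallest value of $w$. If the model matches under every simple contingent schedule, then it is linear.*

*Proof.* For $0<\lambda<\frac12$, take $\pi_1=(1+\lambda)/2$ and $\pi_2=1-\lambda/2$. In state $p$, outcome 1 then has probability $(p+\lambda)/2$. The transition operator preserves continuous functions on $[0,1]$, so there is a stationary distribution $\mu_\lambda$.

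Matching gives $\int(\lambda-p)\,d\mu_\lambda=0$, and stationarity gives $\int w(p)(\lambda-p)\,d\mu_\lambda=0$. Put $V=|w-w(0)|$. Since $w-w(0)$ has one sign,

$$\int pV\,d\mu_\lambda=\lambda\int V\,d\mu_\lambda .\tag{a.1}$$

The mean of $\mu_\lambda$ is $\lambda$, so $\mu_\lambda$ concentrates at 0 as $\lambda\to0$. The right side of (a.1) is therefore $o(\lambda)$.

If the model is nonlinear, then $V(f_y(0))>0$ for some word $y$. As $f_0(0)=0$, we may assume that $y$ begins with 1. The function $pV(p)$ is bounded away from zero on $f_y([0,\eta])$ for some $\eta>0$.

From any starting point in $[0,\eta]$, the first outcome of $y$ has probability at least $\lambda/2$. The later states along $y$ are bounded away from zero. So each later outcome of $y$ has probability bounded below independently of $\lambda$.

By stationarity, the left side of (a.1) is at least a positive constant times $\lambda\mu_\lambda([0,\eta])$. This is not $o(\lambda)$, a contradiction. ∎

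## APPENDIX B

Yellott's class $\Sigma$ of NCO statistics consists of the mean learning curve and the asymptotic values of:

- $P(A_{n+1}=1\mid A_n,O_n)$;
- $P(A_{n+j}=1\mid A_n)$ and $P(A_{n+j}=1\mid O_n)$;
- the variances of sums of consecutive responses;
- the response probabilities after runs of identical outcomes.

The *random trial increment* (RTI) model with parameters $c,\theta'$ applies the linear operator of rate $\theta'$ with probability $c$ on each trial, and otherwise leaves $p_n$ unchanged.

**Proposition B.** *Apply the construction of Chapter 2 to the simple contingent schedules with at most two phases, with $J=1$ and $\varepsilon$ small. Let $p_1\in I$. For each NCO schedule with $0<\pi<1$, the resulting nonlinear model agrees on all of $\Sigma$ with an RTI model satisfying $c\theta'=\theta$. The parameters $c,\theta'$ may depend on $\pi$.*

*Proof.* Both the nonlinear model and any RTI model with $c\theta'=\theta$ satisfy

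$$p_{n+1}=\rho p_n+\theta O_n+\zeta_n,\tag{b.1}$$

where $E(\zeta_n1_C)=0$ for every event $C$ determined by one of the trials $1,\dots,n$. For the nonlinear model this follows from (2.6) and the sentence after it. In particular, the mean learning curves agree.

Under an NCO schedule we have $E(\zeta_nO_n)=0$ and $E(\zeta_np_n)=E(\zeta_nA_n)=0$. Hence

$$\operatorname{Var}p_{n+1}=\rho^2\operatorname{Var}p_n+\theta^2\pi(1-\pi)+E\zeta_n^2 .$$

For small $\varepsilon$ the maps $f_o$ are contractions, so the distribution of $p_n$ converges. Its limiting mean is $\pi$, and its limiting variance lies between $\pi(1-\pi)\theta/(2-\theta)$ and $\pi(1-\pi)$.

The limiting variance in the RTI model is $\pi(1-\pi)\theta'/(2-\theta')$ (Yellott, 1965, eq. b.3). Choose $\theta'\in[\theta,1]$ to make the two variances equal, and put $c=\theta/\theta'$.

If $C$ concerns trial $n$, then (b.1) expresses $E(p_{n+j}1_C)$ in terms of $\pi$, $\theta$ and the first two moments of $p_n$. This gives agreement on the first three items in the list above.

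Conditioning on a run of outcomes $o$ is the same as switching to a second phase with $\pi=o$. The last item is therefore a mean learning curve under a two-phase schedule, and it agrees as well. ∎
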